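\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\m}{\bm{m}}
\newcommand{\e}{\bm{e}}
\renewcommand{\t}{\bm{t}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dX}{D_{\mathcal{X}}}

\title{Individual Fairness from the Midpoint:\\
A Short Proof for Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a three-step proof of the theorem of Yeom and Fredrikson that Laplace
smoothing makes every classifier individually fair under a prescribed weighted
$L^p$ metric. Instead of comparing two individuals with each other, we compare
both with their midpoint. If the individuals are at distance $D$, the triangle
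inequality shows that their outputs have probability mass at least $e^{-D}$ in
common, and the theorem follows. The proof uses no extremal result, derivative,
or limit. It applies to every norm and gives the bound $1-e^{-D}$, which is
attained for $p=1$. We also prove the companion theorems on Gaussian smoothing
and minimality.
\end{abstract}

\section{Introduction}
A classifier is \emph{individually fair} \citep{dwork} if its outputs on two
people never differ by more than the distance between those people.
\citet{yeom} showed that this property can be imposed on any classifier, for any
weighted $L^p$ metric, by averaging its predictions over suitable input noise.
The result that establishes this for all $p$ is their Laplace smoothing theorem
(their Theorem~3), which we take to be their main theorem.

Its difficulty is a factor of two. Moving the input by a distance $D$ can change
the noise density by a factor of $e^{2D}$, so the obvious argument bounds the
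change in the output by $2D$, whereas fairness requires $D$. Earlier arguments
recover this factor by solving an extremal problem or by passing to
infinitesimal shifts.

In Section~\ref{sec:laplace}, we avoid losing the factor in the first place.
Each input is only $D/2$ away from the midpoint, so each output is at least
$e^{-D}$ times the output at the midpoint. Two distributions that share mass
$e^{-D}$ differ by at most $1-e^{-D}\le D$, and this is the entire proof.

In Section~\ref{sec:gaussian}, we treat Gaussian smoothing (their Theorem~5) by
exhibiting shared mass in the same way. This removes the Neyman--Pearson lemma
and the restriction to two classes. The Gaussian computation is classical,
however, and our claim of a new simplification concerns the Laplace theorem.
Each section ends with the corresponding minimality result (their Theorems~4
and~7).

\section{Related Work}
The Laplace smoothing distribution is the noise of the $K$-norm mechanism
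\citep{hardt}, and bounding its density ratios by the triangle inequality is
standard in differential privacy. \citet{yeom} use this to bound the ratio of
the two outputs above and below. They then invoke an extremal theorem of
\citet{kairouz} to bound the total variation distance by $\tanh D$, and compare
derivatives to show that this is at most $D$. The simpler conversion from ratios
to total variation in \citet{dwork} gives only $1-e^{-2D}$.

Other routes use small shifts. Following the analysis of Gaussian smoothing by
\citet{cohen}, \citet{salman} obtained Lipschitz bounds by differentiating the
smoothed model, and \citet{yang} extended the method to general noise. For
Laplace noise, which is not smooth, this requires weak derivatives, an exchange
of derivative and integral, and an integration along a segment. Alternatively,
one can subdivide the segment and apply the limit theorem for group privacy of
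\citet[Proposition~2.15]{dong}. That route also yields $1-e^{-D}$, so we do not
claim the bound itself as new. For $L^1$ and $L^\infty$ noise, \citet{awan}
determine the full worst-case trade-off between testing errors.

The idea closest to ours is the \emph{privacy blanket} of \citet{balle}, a
component common to all output distributions of a mechanism, as in Doeblin's
minorization condition for Markov chains. In Lemma~5.1 of their arXiv version,
they compute the blankets of the Laplace and Gaussian mechanisms on the real
line, and they note that the first is again a Laplace distribution. Their
computation contains the one-dimensional case of our argument. Our observation
is that the blanket need not be computed: under every norm and in every
dimension, the density centered at the midpoint already supplies enough common
mass. We are not aware of an earlier proof of the theorem along these lines.

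\section{Background}
We first fix notation. Inputs lie in $\R^d$, the set $\Y$ of classes is finite
or countable, and $\Delta(\Y)$ denotes the probability distributions on $\Y$.
All classifiers are measurable.

\begin{definition}[Weighted $L^p$ metric]
For $p\ge1$ and weights $w_1,\dots,w_d\ge0$, let
$\|\t\|=(\sum_i w_i|t_i|^p)^{1/p}$. The associated \emph{weighted $L^p$ metric}
is $\dX(\x_1,\x_2)=\|\x_1-\x_2\|$.
\end{definition}

Outputs are compared in total variation distance,
\begin{equation}\label{eq:tv}
\TV(P,Q)=\frac12\sum_{y\in\Y}\bigl|P[y]-Q[y]\bigr|
        =1-\sum_{y\in\Y}\min\bigl(P[y],Q[y]\bigr),
\end{equation}
where the two expressions agree because $|a-b|=a+b-2\min(a,b)$.

\begin{definition}[Individual fairness \citep{dwork}]
We call $h:\R^d\to\Delta(\Y)$ \emph{individually fair} under $\dX$ when
$\TV(h(\x_1),h(\x_2))\le\dX(\x_1,\x_2)$ for every pair of inputs.
\end{definition}

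\section{Randomized Smoothing}
Smoothing replaces the prediction at $\x$ with the distribution of the
prediction at a noisy copy of $\x$.

\begin{definition}[Randomized smoothing]
Given a classifier $f:\R^d\to\Y$ and a probability density $g$ on $\R^d$, the
\emph{smoothed model} $h_{f,g}$ sends $\x$ to the law of $f(\x+\t)$, where
$\t\sim g$. Equivalently,
\begin{equation}\label{eq:smooth}
h_{f,g}(\x)[y]=\int_{f^{-1}(y)}g(\z-\x)\,d\z .
\end{equation}
\end{definition}

Both smoothing distributions of Yeom and Fredrikson exist only when all weights
are positive, so that $\|\cdot\|$ is a norm. We therefore assume this of the
metric $\dX$ that defines the noise. (To accommodate zero weights, set those
coordinates to a constant before calling $f$, and apply the results below to the
remaining coordinates.)

\subsection{Laplace Smoothing Distribution}\label{sec:laplace}
We state the main theorem for an arbitrary norm, which covers the weighted $L^p$
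metrics and also $p=\infty$.

\begin{theorem}[Laplace smoothing]\label{thm:laplace}
Let $\dX(\x_1,\x_2)=\|\x_1-\x_2\|$ for a norm $\|\cdot\|$ on $\R^d$, and let
$g(\t)=e^{-2\|\t\|}/Z$, where $Z=\int_{\R^d}e^{-2\|\t\|}\,d\t$. For every
$f:\R^d\to\Y$ and all inputs $\x_1,\x_2$ at distance $D=\dX(\x_1,\x_2)$,
\[
\TV\bigl(h_{f,g}(\x_1),h_{f,g}(\x_2)\bigr)\le 1-e^{-D}\le D .
\]
In particular, $h_{f,g}$ is individually fair under $\dX$.
\end{theorem}

\begin{proof}
Let $\m=(\x_1+\x_2)/2$. For $j=1,2$ and every $\z$, the triangle inequality
gives $\|\z-\x_j\|\le\|\z-\m\|+D/2$, that is,
\[
g(\z-\x_j)\ge e^{-D}g(\z-\m).
\]
Integrating over $f^{-1}(y)$ gives
\[
h_{f,g}(\x_j)[y]\ge e^{-D}h_{f,g}(\m)[y].
\]
The right side does not depend on $j$, so by \eqref{eq:tv},
\[
\TV\bigl(h_{f,g}(\x_1),h_{f,g}(\x_2)\bigr)
\le 1-e^{-D}\sum_{y\in\Y}h_{f,g}(\m)[y]=1-e^{-D}\le D. \qedhere
\]
\end{proof}

The original proof also starts by integrating the triangle inequality, but it
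does so between $\x_1$ and $\x_2$. It is left with two distributions whose
ratios lie in $[1/c,c]$, where $c=e^{2D}$. It must then show, by citation or
directly, that their distance is at most $(c-1)/(c+1)=\tanh D$, and finally that
$\tanh D\le D$. With the midpoint, all that remains at the same stage is that
probabilities sum to one and that $e^{-D}\ge1-D$.

The shorter argument also proves more. The ratio bounds at the endpoints cannot
give anything better than $\tanh D$, as the distributions $(c,1)/(c+1)$ and
$(1,c)/(c+1)$ show, whereas $1-e^{-D}<\tanh D$ for all $D>0$.

For $p=1$ the bound $1-e^{-D}$ is attained, which yields minimality in the sense
of \citet{yeom}.

\begin{definition}[Minimal distance metric]
Call a metric \emph{valid} for $g$ if $h_{f,g}$ is individually fair under it
for every $f$. A valid metric in a family $\mathcal M$ is \emph{minimal} in
$\mathcal M$ if no other valid metric in $\mathcal M$ is pointwise less than or
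equal to it.
\end{definition}

\begin{theorem}\label{thm:laplacemin}
Let $\dX$ be a weighted $L^1$ metric, and let $g$ be as in
Theorem~\ref{thm:laplace}. Then the bound $1-e^{-D}$ is attained for every $D$,
and $\dX$ is the unique minimal metric for $g$ among weighted $L^1$ metrics.
\end{theorem}

\begin{proof}
Fix a coordinate $i$ with basis vector $\e_i$, and let
$f(\x)=\mathbf 1[x_i\ge0]$. The inputs $\pm\epsilon\e_i$ are at distance
$D=2\epsilon w_i$, and their smoothed outputs are at distance
$\Pr[|t_i|\le\epsilon]$. Since $t_i$ has density $w_ie^{-2w_i|s|}$, this
probability equals $1-e^{-D}$.

If a weighted $L^1$ metric with weights $w_i'$ is valid, it follows that
$1-e^{-2\epsilon w_i}\le2\epsilon w_i'$ for all $\epsilon>0$. Dividing by
$2\epsilon$ and letting $\epsilon\to0$ gives $w_i\le w_i'$. Hence $\dX$, which
is valid by Theorem~\ref{thm:laplace}, lies below every valid metric in the
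family. It is therefore minimal, and no other metric in the family is.
\end{proof}

\subsection{Gaussian Smoothing Distribution}\label{sec:gaussian}
For Gaussian noise, we apply the triangle inequality only along the line through
the two inputs. This recovers the classical formula for the overlap of two
Gaussians with equal covariance; see \citet{balle} for the one-dimensional
computation. Let $\varphi(s)=e^{-\pi s^2}$, which is a probability density
bounded by~$1$.

\begin{theorem}[Gaussian smoothing]\label{thm:gaussian}
Let $\dX$ be the weighted $L^2$ metric with weights $w_i$, and let the
coordinates of $\t\sim g$ be independent centered Gaussians with variances
$(2\pi w_i)^{-1}$. For every $f:\R^d\to\Y$ and all inputs $\x_1,\x_2$ at
distance $D=\dX(\x_1,\x_2)$,
\[
\TV\bigl(h_{f,g}(\x_1),h_{f,g}(\x_2)\bigr)
\le\int_{-D/2}^{D/2}\varphi(s)\,ds\le D .
\]
In particular, $h_{f,g}$ is individually fair under $\dX$.
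\end{theorem}

\begin{proof}
We have $g(\t)\propto e^{-\pi\|\t\|^2}$. Choose coordinates that are orthonormal
for $\|\cdot\|$, with the origin at the midpoint and the inputs at
$(\pm D/2,0,\dots,0)$. In these coordinates, the two noisy inputs have densities
$\varphi(z_1\mp D/2)\prod_{i>1}\varphi(z_i)$. Because
$|z_1\mp D/2|\le|z_1|+D/2$, both densities are at least
\[
b(\z)=\varphi(|z_1|+D/2)\prod_{i>1}\varphi(z_i).
\]
Thus both outputs give each class $y$ probability at least
$\int_{f^{-1}(y)}b$, and \eqref{eq:tv} bounds their distance by
\[
1-\int_{\R^d}b(\z)\,d\z
=1-\int_{|s|\ge D/2}\varphi(s)\,ds
=\int_{-D/2}^{D/2}\varphi(s)\,ds\le D. \qedhere
\]
\end{proof}

The threshold classifier again shows that nothing has been lost.

\begin{theorem}\label{thm:gaussianmin}
In the setting of Theorem~\ref{thm:gaussian}, the first bound is attained for
every $D$, and $\dX$ is the unique minimal metric for $g$ among weighted $L^2$
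metrics.
\end{theorem}

\begin{proof}
Take $f(\x)=\mathbf 1[x_i\ge0]$ and the inputs $\pm\epsilon\e_i$, which are now
at distance $D=2\epsilon\sqrt{w_i}$. Since $\sqrt{w_i}\,t_i$ has density
$\varphi$, their outputs are at distance
$\Pr[|t_i|\le\epsilon]=\int_{-D/2}^{D/2}\varphi(s)\,ds$. For a valid metric with
weights $w_i'$, this is at most $2\epsilon\sqrt{w_i'}$. Dividing by $2\epsilon$
and letting $\epsilon\to0$ gives $w_i\le w_i'$, because $\varphi(0)=1$. So the
valid metric $\dX$ lies below every valid metric in the family and is the only
minimal one.
\end{proof}

\end{document}
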